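# Beyond the Virtual Recursion: A Short Proof for Time-Varying Aggregation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a server periodically averages models that clients have trained on their own data. The paper *Exp-α: Beyond Proportional Aggregation in Federated Learning* bounds the error of FedAvg under time-varying averaging weights by a vanishing term plus a non-vanishing term. Its argument follows a virtual averaged model through three lemmas and several pages of estimates. We give a three-step proof with no auxiliary lemmas. It follows each client's own distance to the optimum, weighted as the server will weight that client at the end of the round. Every constant in the bound is matched and one is improved. The proof also establishes two features that the original derivation does not justify: the linear dependence on the number of local steps, and the freedom to change weights inside a round.

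## 1 Introduction

Federated Learning (McMahan et al., 2017) trains one model on data held by $N$ clients. In its basic algorithm, FedAvg, each client takes $E$ stochastic gradient steps, and the server then replaces the local models by a weighted average. The target is the following objective.

**Definition 1** *For fixed weights $\rho_i\ge 0$ summing to one,*

$$F(W):=\sum_{i=1}^N\rho_iF_i(W),\qquad F_i(W):=\mathbb E_{\xi\sim P_i}[f_i(W;\xi)].$$

Proportional aggregation averages the models with these same weights. The Exp-α paper, which we call *the source*, allows other weights $\rho_i^t$ that vary with time. Its main result, Theorem 1, shows how this choice affects both the convergence rate and the limiting error.

Most of the work in that proof comes from treating the average of the local models as an SGD iterate. The gradients are evaluated at the local models, so inner products and function values must repeatedly be moved between them and their average. The resulting squared deviations then need their own lemma.

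None of this arises for a single client, which runs ordinary SGD. We therefore apply the textbook SGD inequality to each client and average afterwards. The virtual model appears once, in a tangent-line inequality. Our contributions are:

- We give a short, self-contained proof of the source's Theorem 1, with its term $6L\Omega$ reduced to $2L\Omega$.
- We derive the proportional case and the source's partial-participation theorem from the same proof in a few lines each.

## 2 Background and Related Works

**Virtual sequences.** Stich (2018) analyzed local SGD through the averaged iterate, and Li et al. (2020) extended this analysis to heterogeneous clients. Cho et al. (2020) and Ben Mansour et al. (2022) used it to obtain trade-offs between rate and bias for client selection and aggregation, respectively. Khaled et al. (2020) and Qu et al. (2023) obtained sharper asymptotic rates for fixed weights. These arguments combine a recursion for the averaged iterate with a bound on its squared distance from the clients. For heterogeneous clients that bound is quadratic in $E$.

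**The original proof.** The only earlier argument we know for the present statement is the source's adaptation of Li et al. It has two gaps. First, its recursion for the virtual model omits the term $\sum_i(\rho_i^{t+1}-\rho_i^t)W_i^t$, which need not vanish when weights change inside a round. Second, its linear dependence on $E$ comes from its Lemma 3, which is false (Appendix A.4). We use neither step.

**Client-wise arguments.** The closest work in method is by Rahimi and Kalogerias (2025; see also 2026). They bound each client's distance to the optimum, apply Jensen's inequality at aggregation, and compare losses within a round by Lipschitz continuity. This gives an $O(1/\sqrt T)$ rate for projected convex FedAvg with a fixed participation law. First-order comparisons of this kind already appear in the incremental subgradient analysis of Nedić and Bertsekas (2001).

Our proof shares that outline. What we add is the choice of weights and comparison point that yields exactly the source's $\Omega$, and a treatment of the last local step that retains its variance term. The closing induction is standard and is also used by Li et al. (2020).

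## 3 Going Beyond the Virtual Recursion

Sec. 3.1 fixes the setting, Sec. 3.2 states the theorem and compares it with the printed version, and Sec. 3.3 treats proportional weights.

### 3.1 Client-Wise Analysis: Assumptions and Notations

Let $\mathcal I_E=\{0,E,2E,\dots\}$, and let each $\rho^t$ be a probability vector. All clients start at $W^0$. At step $t$, client $i$ draws a fresh independent sample $\xi_i^t\sim P_i$ and computes the unbiased gradient $g_i^t=\nabla f_i(W_i^t;\xi_i^t)$. The update is

$$V_i^{t+1}=W_i^t-\eta_tg_i^t,\qquad W_i^{t+1}=\begin{cases}V_i^{t+1},&t+1\notin\mathcal I_E,\\ \sum_k\rho_k^{t+1}V_k^{t+1},&t+1\in\mathcal I_E.\end{cases}$$

The virtual model is $\bar W^t=\sum_i\rho_i^tW_i^t$. For $t\in\mathcal I_E$, all these models coincide and we write $W^t$. The weights $\rho^{s+1},\dots,\rho^{s+E}$ of the round starting at $s\in\mathcal I_E$ may differ from one another and may depend on the history up to $W^s$.

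**Assumption 1** *Each $F_i$ is $\mu$-strongly convex.*

**Assumption 2** *Each $F_i$ is $L$-smooth.*

**Assumption 3** *The noise $\varepsilon_i^t=g_i^t-\nabla F_i(W_i^t)$ satisfies $\mathbb E\|\varepsilon_i^t\|^2\le\sigma_i^2$.*

**Assumption 4** *$\mathbb E\|\nabla f_i(W;\xi_i^t)\|^2\le G^2$ at the current models $W=W_i^t$ and $W=\bar W^t$.*

If the weights are random, these two expectations are conditional on the weights of the current round. Bounds on the expectation over the fresh sample alone imply them. A second moment is a squared mean plus a variance, so Assumption 4 also bounds the second moments of $\varepsilon_i^t$ and $\nabla F_i(\bar W^t)$ by $G^2$.

The source states Assumption 4 at a model with no client index and also applies it to local models, so we list both. If the weights are constant within rounds, as its derivation tacitly requires, the local models alone suffice (see the remark in Appendix A.1).

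Let $W^*$ minimize $F$. Put $\phi_i=F_i-\min F_i\ge0$ and $\Delta_0=\|W^0-W^*\|^2$, and define

$$S=\sup_{t\ge0}\mathbb E\sum_i(\rho_i^{t+1})^2\sigma_i^2,\qquad \Gamma=\sup_{t\ge0}\mathbb E\sum_i\rho_i^{t+1}\phi_i(W^*),\qquad \Omega=\inf_{t\ge0}\mathbb E\sum_i\rho_i^{t+1}\phi_i(\bar W^t).$$

### 3.2 Client-Wise Analysis: The Error Bound

**Theorem 1** *Under Assumptions 1–4, let $\gamma\ge\max\{2L/\mu,\,E-1\}$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$. Then $\Gamma\ge\Omega$, and for every $T\in\mathcal I_E$,*

$$\mathbb E[F(W^T)]-F(W^*)\le\underbrace{\frac{L}{\gamma+T}\left(\frac{2B}{\mu^2}+\frac\gamma2\Delta_0\right)}_{\text{vanishing}}+\underbrace{\frac L\mu(\Gamma-\Omega)}_{\text{non-vanishing}},\tag{1}$$

*where $B=S+8(E-1)G^2+2L\Omega$.*

The proof is in Appendix A.1. The source's constant is $\bar B=S+8(E-1)G^2+6L\Omega\ge B$, so its bound follows. Three points in its printed statement need interpretation.

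**Step size.** The source prints "$\gamma=\max\frac L\mu$", while its proof sets $\gamma=\max\{8L/\mu,E\}-1$. Our range includes the latter value. With $\gamma=L/\mu$ the bound is false (Appendix A.4).

**Expectations.** The source defines $\Omega$ without an expectation, although $\bar W^t$ is random. Our proof uses only that $S$ and $\Gamma$ are upper bounds, and that $\Omega$ is a nonnegative lower bound, for the expectations above. It therefore also covers almost-sure bounds and expectations of the pathwise extrema.

**Adaptive weights.** The source treats the weights as constants when averaging over gradient noise. We allow them to depend on all earlier rounds. Arbitrary dependence on the current round's samples makes the bound false (Appendix A.4). In particular, we make no claim about the practical Exp-α rule, which computes its weights after local training.

### 3.3 Client-Wise Analysis: Proportional Aggregation

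**Corollary 1.1** *If $\rho_i^t=\rho_i$ for all $i$ and $t$, then $\Omega=\Gamma$. Thus (1) has no non-vanishing term, and $B=\sum_i\rho_i^2\sigma_i^2+8(E-1)G^2+2L\Gamma$.*

The proof is in Appendix A.2. Up to the indexing of time, this is Theorem 1 of Li et al. (2020), with $(E-1)^2$ reduced to $E-1$ and $6L\Gamma$ reduced to $2L\Gamma$.

## 4 Conclusion

The trade-off between rate and error under time-varying aggregation follows from the one-step SGD inequality, one tangent-line comparison, and a scalar induction. Following the clients individually removes both the recursion for the virtual model and the squared-divergence lemma. Client drift then enters only to first order, which explains why the bound is linear in $E$.

## A Appendix

### A.1 Proof of Theorem 1

Consider the round with steps $s,\dots,r$, where $s\in\mathcal I_E$ and $r=s+E-1$. Let $p=\rho^{r+1}$ be the weights that the server applies at its end. For $s\le t\le r+1$, set

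$$a_t=\mathbb E\sum_ip_i\|W_i^t-W^*\|^2,\qquad h_t=\mathbb E\sum_ip_i\phi_i(W_i^t).$$

At both ends of the round the clients agree, so there $a_t=\mathbb E\|W^t-W^*\|^2$ regardless of $p$. The rounds therefore define a single sequence $(a_t)$, with $a_0=\Delta_0$. Fix $t$ with $s\le t\le r$.

**Step 1: One SGD step.** Let $Y_i=W_i^t-\eta_t\nabla F_i(W_i^t)-W^*$. Smoothness gives $\|\nabla F_i\|^2\le2L\phi_i$, because $0\le\phi_i(x-\nabla F_i(x)/L)\le\phi_i(x)-\|\nabla F_i(x)\|^2/(2L)$. Expanding the square and applying strong convexity to the cross term gives

$$\|Y_i\|^2\le(1-\mu\eta_t)\|W_i^t-W^*\|^2+2\eta_t\phi_i(W^*)-2\eta_t(1-L\eta_t)\phi_i(W_i^t).$$

We have $V_i^{t+1}-W^*=Y_i-\eta_t\varepsilon_i^t$. Given the past, the noises are centered and independent, so

$$a_{t+1}\le\begin{cases}\mathbb E\sum_ip_i\|Y_i\|^2+\eta_t^2G^2,&t<r,\\[2pt] \mathbb E\|\sum_ip_iY_i\|^2+\eta_t^2S,&t=r.\end{cases}\tag{2}$$

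The first case occurs only if $E\ge2$, and then $G^2\le(E-1)G^2$. In the second case, $\|\sum_ip_iY_i\|^2\le\sum_ip_i\|Y_i\|^2$. Hence in both cases

$$a_{t+1}\le(1-\mu\eta_t)a_t+2\eta_t\Gamma-2\eta_t(1-L\eta_t)h_t+\eta_t^2\big(S+(E-1)G^2\big).\tag{3}$$

**Step 2: One tangent line.** Let $Z=\bar W^r$. Since $p=\rho^{r+1}$, the definition of $\Omega$ gives $\Omega\le\mathbb E\sum_ip_i\phi_i(Z)$. All clients began the round at $W^s$, so

$$Z-W_i^t=\sum_{j=s}^{t-1}\eta_jg_i^j-\sum_{j=s}^{r-1}\eta_j\sum_k\rho_k^rg_k^j.$$

Given the round's weights, this vector has root mean square at most $2G\sum_{j=s}^{r-1}\eta_j$ by the triangle inequality, and $\nabla F_i(Z)$ has root mean square at most $G$. Convexity and Cauchy–Schwarz give

$$\Omega-h_t\le\mathbb E\sum_ip_i\langle\nabla F_i(Z),Z-W_i^t\rangle\le2G^2\sum_{j=s}^{r-1}\eta_j\le\tfrac72(E-1)\eta_tG^2.\tag{4}$$

For the last inequality, sum $\eta_{r-k}\le(1+k/\gamma)\eta_r\le(1+k/\gamma)\eta_t$ over $k=1,\dots,E-1$. The result is $(E-1)(1+\frac E{2\gamma})\eta_t\le\frac74(E-1)\eta_t$, because $E\le\gamma+1\le\frac32\gamma$.

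**Step 3: One induction.** Since $0\le1-L\eta_t\le1$, substituting (4) into (3) yields

$$a_{t+1}\le(1-\mu\eta_t)a_t+2\eta_t(\Gamma-\Omega)+\eta_t^2B\qquad\text{for all }t\ge0.$$

Put $c=2(\Gamma-\Omega)/\mu$ and $v=\max\{4B/\mu^2,\ \gamma(\Delta_0-c)\}$. We claim that $a_t-c\le v/(\gamma+t)$. This holds at $t=0$. If it holds at $t$, then with $n=\gamma+t\ge2$,

$$a_{t+1}-c\le\Big(1-\frac2n\Big)(a_t-c)+\frac{4B}{\mu^2n^2}\le\frac{(n-1)v}{n^2}\le\frac v{n+1}.$$

Since $a_t\ge0$, letting $t\to\infty$ shows that $c\ge0$. Thus $\Gamma\ge\Omega$ and $v\le4B/\mu^2+\gamma\Delta_0$. Finally, $F$ is $L$-smooth and $\nabla F(W^*)=0$, so for $T\in\mathcal I_E$,

$$\mathbb E[F(W^T)]-F(W^*)\le\frac L2a_T\le\frac L2\left(\frac{4B/\mu^2+\gamma\Delta_0}{\gamma+T}+c\right).$$

This is (1). ∎

**Remark.** If the weights are constant within each round, then $p=\rho^{s+1}$, and Step 2 works with $Z=W^s=W_i^s$. Assumption 4 is then used only at each client's own iterates.

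### A.2 Proof of Corollary 1.1

Because $W^*$ minimizes $F$, we have $\sum_i\rho_i\phi_i(\bar W^t)\ge\sum_i\rho_i\phi_i(W^*)=\Gamma$ for every $t$. Hence $\Omega\ge\Gamma$, and Theorem 1 gives the reverse inequality. ∎

### A.3 Extension to Partial Participation

In the source's Theorem 2, the server averages $K$ of the models $V_i=V_i^{r+1}$, drawn independently with replacement according to $p$. Averaging over these draws, the new model's squared distance to $W^*$ is

$$\frac1K\sum_ip_i\|V_i-W^*\|^2+\Big(1-\frac1K\Big)\Big\|\sum_ip_iV_i-W^*\Big\|^2.$$

This is a convex combination of the two expressions estimated in (2). The noise contribution at $t=r$ is therefore at most $\eta_t^2(S+G^2/K)$, and the rest of the proof is unchanged. So (1) holds with $B+G^2/K$ in place of $B$. This implies the source's Theorem 2, whose constant is $\bar B+4EG^2/K$. ∎

### A.4 Additional Examples

These examples support the comments in Secs. 2 and 3.2 and are not used in the proofs. All are one-dimensional, with $L=\mu=1$.

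**The source's Lemma 3 fails.** That lemma asserts $\mathbb E\sum_i\rho_i^{t+1}\|\bar W^t-W_i^t\|^2\le4\eta_t^2(E-1)G^2$. Take $F_{1,2}(w)=\frac12(w\mp1)^2$, exact gradients, equal weights and $W^0=0$. Then $\bar W^t=0$ throughout, and $G=1$ is valid. At the last step $r$ of a round,

$$|W_i^r|=1-\prod_{j=s}^{r-1}(1-\eta_j)\sim(E-1)\eta_r\qquad(s\to\infty).$$

The left side of the lemma is thus asymptotic to $(E-1)^2\eta_r^2$, which exceeds the right side when $E\ge6$.

**The value $\gamma=L/\mu$ fails.** Take $N=E=1$, $F(w)=w^2/2$, exact gradients, $W^0=1$ and $\gamma=1$. Then $W^1=-1$ and $W^2=0$, so $\Gamma=\Omega=\bar B=0$. At $T=1$ the bound would read $\frac12\le\frac14$.

**Weights chosen from current samples fail.** Take $N=E=2$, $\gamma=7$, $W^0=0$ and $f_i(w;\xi)=w^2/2-\xi w$, with $\xi$ uniform on $\{\pm1\}$. All models stay in $[-1,1]$, so $\sigma_i=1$ and $G=2$ are valid. Also $\Gamma=0\le\Omega$, so the right side of the bound has a nonpositive limit.

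At each aggregation, give all the weight to the client whose first sample in the round was larger, breaking ties in favor of client 1. That sample has mean $\frac12$, so

$$\mathbb EW^{s+2}=(1-\eta_{s+1})\big((1-\eta_s)\mathbb EW^s+\eta_s/2\big).$$

Since $\eta_s\to0$, $\eta_{s+1}/\eta_s\to1$ and $\sum_{s\in\mathcal I_2}\eta_s=\infty$, we get $\mathbb EW^T\to\frac14$. Hence $\liminf_T\big(\mathbb E[F(W^T)]-F(W^*)\big)\ge\frac1{32}$, contradicting the bound.
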